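# Golden-Ratio Guarantees for Fairness-aware Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In medical diagnosis and risk assessment, classifiers are often trained on records in which only some positive cases are labeled. Fair methods for this Positive and Unlabeled Learning (PUL) setting are compared by their F1 scores. However, F1 depends on the label frequency, which the data do not determine. We ask how much of the best fair score $F^*$ can be guaranteed regardless. The answer is $(F^*)^{\varphi}$, where $\varphi=1.618\ldots$ is the golden ratio. A model-agnostic post-processing rule attains this value under equal opportunity without any identifiability assumption, and no method has a smaller exponent, even with infinite data. The standard approaches have exponent 2 or no guarantee. For a shortlist of $k$ classifiers, the optimal exponent is the root of $\gamma^{k+1}=\gamma+1$. We also characterize the achievable guarantees exactly and give a distribution-free sample bound.

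## 1 Introduction

Learned classifiers help decide who is screened, treated or investigated, so they should be both effective and fair across social groups. Their training labels are frequently one-sided. A recorded diagnosis confirms a disease, while a missing one confirms nothing. The fraction $c$ of positive cases that get recorded is called the label frequency.

Wu and He [19] brought fairness to this setting with FairPUL. It estimates $c$ as in Elkan and Noto [6] and then minimizes the estimated misclassification risk under a fairness constraint. Their experiments contain a puzzle. The estimate of $c$ is inconsistent when the classes overlap [5], yet FairPUL obtains a higher F1 score than an oracle trained on the true labels. This suggests a question: **how good an F1 score can a fair classifier guarantee without ever learning $c$?**

Let $F^*$ be the best F1 score of a fair classifier chosen with knowledge of $c$. Our contributions are the following.

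- We propose GoldPUL, which always achieves $(F^*)^\varphi$ (Theorem 1). It loses only a factor $1-\varepsilon$ on finite samples (Theorem 4).
- We prove that $\varphi$ is optimal, and we find the optimal exponent for every shortlist size and confidence level (Theorem 2). One inequality describes the achievable guarantees exactly (Theorem 3).
- We determine the worst case of existing approaches. Without its fairness constraint, FairPUL is guaranteed $(F^*)^2$ while the oracle is guaranteed nothing, which offers an explanation of the puzzle. Imposing equal opportunity destroys this guarantee.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 develops the framework, Section 5 analyzes the baselines, and Section 6 concludes.

## 2 Related Work

### 2.1 Positive and Unlabeled Learning

The label frequency becomes identifiable under irreducibility, which asks that some inputs be positive with probability arbitrarily close to one. Even then there is no distribution-free rate of estimation [1], and known rates need further conditions [9, 15]. Balanced error and AUC can be optimized without $c$ [14], and recent model selection criteria use AUC or average precision [17, 20]. Precision and F1 can be recovered once $c$ is supplied [11, 16], but the ranking of models can change with the supplied value [3].

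The closest work is that of Lee and Liu [12]. They observed that the product of precision and recall can be maximized without $c$ and proposed it as a substitute for F1. We know of no earlier result on the best approximation of F1 that is possible without $c$. We compute the exact worst case of their criterion and improve on it at every $F^*\in(0,1)$.

### 2.2 Fairness in Classification

Equal opportunity was introduced by Hardt et al. [10]. Blum and Stangl [2] showed its robustness to one-sided label bias, and [8, 18] study fairness under group-dependent label noise. The consistency theorem of Wu and He [19] assumes a consistent estimate of the true posterior, and hence of $c$. We make no such assumption.

## 3 Problem Definition

An example is a tuple $(X,S,L,Y)$ with features $X$, a sensitive attribute $S\in\{0,1\}$, a true label $Y\in\{0,1\}$ and a binary labeling indicator $L\le Y$. Only $(X,S,L)$ is observed, and $Q$ denotes its law. Write

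$$\pi=\mathbb P(Y=1),\quad \ell=\mathbb P(L=1),\quad \eta=\mathbb P(Y=1\mid X,S),\quad f=\mathbb P(L=1\mid X,S).$$

We assume $\ell_{\min}:=\min_s\mathbb P(L=1,S=s)>0$.

A classifier $g(X,S)\in[0,1]$ gives the probability of predicting 1. It has acceptance rate $q=\mathbb E g$, recall $r=\mathbb E[g\mid Y=1]$ and precision $p=\pi r/q$, with $0/0=0$. Its F1 score is

$$F(g)=\frac{2\pi r}{\pi+q}=\frac{2}{1/p+1/r}.$$

**Definition 1 (Equal Opportunity).** Let $\mathrm{EOD}(g)=|\mathbb E[g\mid Y=1,S=1]-\mathbb E[g\mid Y=1,S=0]|$. We write $\mathcal H_\Delta$ for the set of all classifiers with $\mathrm{EOD}\le\Delta$. Members of $\mathcal H_0$ satisfy equal opportunity (EOP).

**Definition 2 (Candidate Family).** A candidate family is a set $\mathcal H$ of classifiers for which $\{(\mathbb Eg,\mathbb E[Lg]):g\in\mathcal H\}$ is compact and $F^*:=\max_{\mathcal H}F$ is positive. A *rule* selects a member of $\mathcal H$ using only $Q$ and $\mathcal H$.

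The main example is $\mathcal H_\Delta$, which is convex and weak-* compact. A finite list of trained models is another.

## 4 The Proposed GoldPUL Framework

### 4.1 Labeling Mechanism

**Assumption 1 (Selected Completely At Random, SCAR).** $\mathbb P(L=1\mid X,S,Y=1)=c$.

We assume SCAR unless stated otherwise. Define the observable quantities

$$w(g)=\frac{\mathbb E[Lg]}{\mathbb Eg},\qquad F_z(g)=\frac{2\,\mathbb E[Lg]}{z\,\mathbb Eg+\ell},\qquad \underline c=\sup_{g\in\mathcal H}w(g).$$

The following facts are standard [6, 12].

**Lemma 1.** *We have $r=\mathbb E[g\mid L=1]$, $p=w/c$, $F=F_c$ and $c\ge\underline c$. EOD is unchanged when $Y$ is replaced by $L$.*

*Proof.* Under SCAR, $(X,S)$ has the same law given $L=1$ as given $Y=1$, and $\ell=c\pi$. Hence $w=\ell r/q=cp\le c$, and the other identities follow by substitution. ∎

So fairness and recall are observable, while precision is known only up to a common factor.

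### 4.2 GoldPUL for Fairness-aware PUL

Using $\underline c$ in place of $c$ can only overstate precision. GoldPUL therefore gives up a controlled amount of this optimistic F1 score in exchange for precision.

> **Algorithm 1: GoldPUL**
>
> **Input:** $Q$, $\mathcal H$, and a nondecreasing slack function $\psi:[1,\infty)\to[0,\infty)$. The default is $\psi(b)=b^\varphi-b$.
>
> 1. Compute $\underline c$ and $b=1/\max_{\mathcal H}F_{\underline c}$.
> 2. Call $g\in\mathcal H$ *admissible* if $1/F_{\underline c}(g)\le b+\psi(b)$.
> 3. Return an admissible classifier $G$ with the largest $w$.

**Theorem 1 (Golden-ratio guarantee).** *For every distribution and every candidate family, the default output satisfies*

$$F(G)\ge (F^*)^\varphi .$$

We use reciprocal precision and recall as coordinates, following Flach and Kull [7]. For a classifier with positive recall, set

$$u=\frac{\underline c}{2w}\ge\frac12,\qquad v=\frac1{2r}\ge\frac12,\qquad \sigma=\frac c{\underline c}\ge1 .$$

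Then $D_1:=u+v$ equals $1/F_{\underline c}$, and $D_\sigma:=\sigma u+v$ equals $1/F$. Let $B$ minimize $D_1$, with value $b$. Let $A$ minimize $D_\sigma$, with value $a=1/F^*$. Note that $1\le b\le a$.

**Lemma 2.** *The nonnegative gaps $d_1=D_1(A)-b$ and $d_2=D_\sigma(B)-a$ satisfy*

$$(2b-1)d_1+d_2\le2(b-1)(a-b).$$

*Proof.* Since $u_B\le b-\frac12$ and $u_A\ge\frac12$,

$$d_1+d_2=(\sigma-1)(u_B-u_A)\le(\sigma-1)(b-1).$$

Also $a-b-d_1=(\sigma-1)u_A\ge(\sigma-1)/2$. Eliminating $\sigma-1$ gives the claim. ∎

*Proof of Theorem 1.* We must show $D_\sigma(G)\le a+\psi(a)$. Admissibility gives

$$D_\sigma(G)\le b+\psi(b)+(\sigma-1)u_G.\tag{1}$$

If $d_1\le\psi(b)$, then $A$ is admissible and $u_G\le u_A$. By (1), $D_\sigma(G)\le a+\psi(b)\le a+\psi(a)$.

If $d_1>\psi(b)$, we use $u_G\le u_B$ and Lemma 2:

$$D_\sigma(G)\le a+d_2+\psi(b)\le a+2(b-1)(a-b^\varphi).$$

In this case $a\ge D_1(A)>b^\varphi$, so $a=tb^\varphi$ with $t>1$. The minimum of $t^{3/2}-2(t-1)$ is $22/27$, so $t^\varphi\ge2(t-1)$. Therefore

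$$D_\sigma(G)\le b^\varphi\big[t+2(b-1)(t-1)\big]\le b^\varphi\big[t^\varphi+(b-1)t^\varphi\big]=b^{\varphi+1}t^\varphi=a^\varphi,$$

where the last step uses $\varphi+1=\varphi^2$. ∎

**Remark.** Suppose each group has its own unknown label frequency, with SCAR holding within groups. Each true positive rate is still observable, and so is $\mathcal H_0$. For $g\in\mathcal H_0$, both $r$ and $\mathbb E[g\mid L=1]$ equal the common true positive rate. Lemma 1 then holds with $c=\ell/\pi$, so Theorem 1 remains valid for every family $\mathcal H\subseteq\mathcal H_0$.

### 4.3 Optimal Guarantees in PUL

We prove optimality in a wider setting, where a learner may hedge by returning $k$ classifiers. Let $\gamma_k>1$ solve

$$\gamma^{k+1}=\gamma+1 .$$

Then $\gamma_1=\varphi$, and $\gamma_2=1.324\ldots$ is the plastic number.

**Theorem 2 (Optimal exponents).** *Let $k\ge1$.*

1. *From $Q$ and $\mathcal H$ one can select $k$ members of $\mathcal H$, at least one of which has $F\ge(F^*/2)^{\gamma_k}$.*
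2. *For $\mathcal H=\mathcal H_0$ and every $\varepsilon>0$, there are $k+1$ distributions with the same $Q$, each with $F^*\le\varepsilon$, such that every classifier has $F\le8(k+2)(F^*)^{\gamma_k}$ under at least $k$ of them.*

*Proof Sketch.* Each possible label frequency has an interval of acceptable recall levels. The equation for $\gamma_k$ rules out $k+1$ disjoint intervals, so $k$ levels meet them all. The lower bound makes this argument tight. Appendix A gives the full proof.

By part 2, every list of $k$ classifiers fails on one of the distributions. So no guarantee of the form $C(F^*)^\gamma$ with $\gamma<\gamma_k$ is possible. In particular, **the golden ratio in Theorem 1 is optimal**.

Part 2 also shows that a randomized learner returning one classifier cannot beat $\gamma_k$ with probability above $1/(k+1)$. A uniform choice from the list in part 1 attains $\gamma_k$ with probability at least $1/k$. The optimal exponent at success probability $P$ is therefore $\gamma_{\lfloor1/P\rfloor}$.

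**Remark.** Irreducibility does not help at any fixed sample size $n$. Add to each distribution in part 2 a new feature value of mass $\xi$ on which $\eta=1$. Now $c$ is identifiable. But the law of the sample moves by at most $n\xi$ in total variation, and all F1 scores move by $O(\xi/\pi)$. Both changes vanish as $\xi\to0$.

We can go beyond exponents and decide exactly which guarantees of the form

$$1/F\le1/F^*+\psi(1/F^*)\tag{2}$$

are achievable.

**Theorem 3 (Exact characterization).** *For nondecreasing $\psi:[1,\infty)\to[0,\infty)$, the following are equivalent.*

*(a) For all $a\ge b\ge1$,*

$$\sqrt{(2b-1)\psi(b)}+\sqrt{\psi(a)}\ \ge\ \sqrt{2(b-1)(a-b)}.\tag{3}$$

*(b) GoldPUL with slack $\psi$ satisfies (2) for every distribution and every convex candidate family.*

*(c) Some rule satisfies (2) for every distribution with $\mathcal H=\mathcal H_0$.*

*Proof Sketch.* Mixing $A$ and $B$ traces a segment in the $(u,v)$ plane. Inequality (3) ensures that some point on it is acceptable for both $\underline c$ and $c$. Two feature values suffice to make Lemma 2 an equality, which gives necessity. See Appendix B, which also proves the next statement.

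**Corollary 1.** *The slack $\psi(a)=\min\{(a-1)^2/4,\ (a-1)^\varphi/2\}$ satisfies (3). On convex families it gives*

$$F(G)\ge\max\Big\{\frac{4(F^*)^2}{(1+F^*)^2},\ \frac23(F^*)^\varphi\Big\},\qquad\text{and so}\qquad F^*-F(G)<0.091 .$$

### 4.4 Finite-Sample Guarantee

Let $\mathcal G$ be a class of pseudo-dimension $V\ge1$. We assume the usual measurability conditions, and that the restriction of $\mathcal G$ to each finite sample is compact. For example, group-wise thresholds on any separately trained base model have $V\le2$. Hats denote quantities computed from $n$ independent observations, using the observable formulas in Lemma 1.

**Theorem 4.** *Let $F^*=\sup\{F(g):g\in\mathcal G,\ \mathrm{EOD}(g)\le\Delta\}$. Fix $\varepsilon,\delta\in(0,1)$ and $0<\tau<F^*$. Run the default GoldPUL on the empirical distribution with the family*

$$\hat{\mathcal H}=\{g\in\mathcal G:\ \widehat{\mathrm{EOD}}(g)\le\Delta+\varepsilon/2,\ \ \hat r(g)\ge\tau/4\}.$$

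*There is an absolute constant $C$ such that, if*

$$n\ge\frac{C}{\varepsilon^2\tau\ell_{\min}}\Big(V\log\frac2{\tau\ell_{\min}}+\log\frac2\delta\Big),$$

*then with probability at least $1-\delta$ the output has $\mathrm{EOD}(G)\le\Delta+\varepsilon$ and $F(G)\ge(1-\varepsilon)(F^*)^\varphi$.*

*Proof Sketch.* The recall floor gives every candidate small relative estimation errors, so Theorem 1 transfers from the sample to the population. Appendix C contains the details.

## 5 Comparison with Baselines

We compare methods by their worst case when $Q$ is known exactly, and address three questions.

- **RQ1:** How good are the standard ways of optimizing F1 in PUL?
- **RQ2:** Why can FairPUL beat the supervised oracle?
- **RQ3:** What does equal opportunity contribute to the guarantee?

The table summarizes the comparison. Proofs are in Appendix D.

| Method | Guaranteed F1 | Sharp exponent |
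|---|---|---|
| Oracle $\mathbb 1\{\eta\ge1/2\}$ | can be 0 | none |
| FairPUL with EOP | can be 0 | none |
| FairPUL without its constraint | $(F^*)^2$ | 2 |
| Lee–Liu, prior plug-in | $2(F^*)^2/(1+(F^*)^2)$ | 2 |
| **GoldPUL** | $(F^*)^\varphi$ | **1.618…** |

### 5.1 Standard Criteria (RQ1)

The Lee–Liu rule maximizes $r^2/q$ over $\mathcal H$. The prior plug-in rule maximizes $F_z$ at $z=\operatorname{ess\,sup}f$, the value targeted by estimators that assume irreducibility.

**Proposition 1.** *Both rules satisfy $F\ge2(F^*)^2/(1+(F^*)^2)$. For every $t\in(0,1)$, there are distributions with $\mathcal H=\mathcal H_0$ along which $F^*\to t$ and both scores tend to $2t^2/(1+t^2)$.*

Corollary 1 is strictly better at every $F^*\in(0,1)$, since $(1+F^*)^2<2(1+(F^*)^2)$. At $t=0.3$ the two baselines lose more than $0.134$.

### 5.2 FairPUL and the Oracle (RQ2)

With an exact base model, the estimate of $c$ in [6, 19] converges to $\mathbb E[f\mid L=1]=c\kappa$, where $\kappa=\mathbb E[\eta^2]/\pi$. FairPUL thus treats $\eta/\kappa$ as the posterior. Its population problem is to maximize $\mathbb E[(2\eta-\kappa)g]$ over fair classifiers.

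**Proposition 2.**

1. *When $\mathcal H$ contains all classifiers, every maximizer has $F\ge\kappa\ge(F^*)^2$, and the exponent 2 is sharp. The oracle can have $F=0$ while $F^*>0.65$.*
2. *When $\mathcal H=\mathcal H_0$, the maximizer can have $F=0$ while $F^*\ge1/2$.*

The bias in the estimate lowers the threshold from $1/2$ to $\kappa/2$, and the F1-optimal threshold is $F^*/2$ [21]. The proof shows that the biased rule is one step of Dinkelbach's iteration [4] for F1, started from the classifier $g=\eta$. That starting point need not be fair, which is why the guarantee is lost under EOP.

### 5.3 Effect of Equal Opportunity (RQ3)

Theorem 1 survives group-dependent label frequencies when the benchmark is the best EOP classifier. It has no analogue for the larger, unconstrained benchmark.

**Proposition 3.** *For every $t\in(0,1)$, there are two distributions with the same $Q$ and with SCAR within groups such that the unconstrained optimum is at least $2/(2+t)$ in both, but every classifier has $F\le3t$ in one of them.*

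## 6 Conclusion

We determined how much F1 a fair classifier can retain when the label frequency is unknown. The optimal exponent is the golden ratio, and a simple post-processing rule attains it for any base model. These are worst-case results: the hard instances for the exponent have small scores and rare labels, and we have not evaluated the rule on real data. Our upper bounds do not cover equalized odds, whose constraint itself depends on $c$.

## Appendix A. Proof of Theorem 2

Write $\gamma=\gamma_k$.

### A.1 Upper bound

For $z\in[\underline c,1]$ and $0<\rho\le\max_{\mathcal H}r$, define

$$m(z)=\max_{\mathcal H}\min\{w/z,\ r\},\qquad W(\rho)=\max\{w(g):g\in\mathcal H,\ r(g)\ge\rho\},$$

$$I_z=\Big[m(z)^\gamma,\ \max\{r(g):g\in\mathcal H,\ w(g)\ge z\,m(z)^\gamma\}\Big].$$

The maxima exist by compactness. We have $0<m(z)\le1$, $m(z)\in I_z$ and $W(m(z))\ge z\,m(z)$.

Suppose $I_{z_0},\dots,I_{z_k}$ are pairwise disjoint and listed from right to left. Put $m_j=m(z_j)$. Since $m_j$ lies to the left of $I_{z_{j-1}}$, we have $m_j<m_{j-1}^\gamma$, and hence $m_j\le m_0^{\gamma^j}$. Since $m_{j-1}$ lies to the right of $I_{z_j}$,

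$$W(m_{j-1})<z_jm_j^\gamma\le W(m_j)\,m_j^{\gamma-1}.$$

Chain these inequalities and use $W\le\underline c$:

$$W(m_0)<\underline c\,m_0^{(\gamma-1)(\gamma+\dots+\gamma^k)}=\underline c\,m_0^{\gamma^{k+1}-\gamma}=\underline c\,m_0 .$$

This contradicts $W(m_0)\ge z_0m_0$. So no $k+1$ of the intervals are pairwise disjoint.

By Gallai's interval theorem, there are $k$ points such that every $I_z$ contains one of them. For finitely many intervals, one repeatedly picks the leftmost right endpoint and deletes the intervals containing it. The infinite case follows from the finite intersection property in $[m(1)^\gamma,\max r]^k$.

For each of the $k$ points $\rho$, list a classifier attaining $W(\rho)$. The list depends only on $Q$ and $\mathcal H$. One point lies in $I_c$, and its classifier has precision and recall at least $m(c)^\gamma$. Since $\min(p,r)\le F\le2\min(p,r)$, its score is at least $m(c)^\gamma\ge(F^*/2)^\gamma$. ∎

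### A.2 Lower bound

Take $0<t<1/k$ and set $t_i=t^{\gamma^i}$ for $0\le i\le k+1$. These numbers decrease, and the equation for $\gamma$ says that $t_{k+1}=t_0t_1$. Let $\rho_0=1$ and $\rho_j=t_j$ for $1\le j\le k$. Then $Z=\sum_j\rho_j\in[1,2]$.

Let $S$ be a fair coin independent of everything else. Let $X\in\{0,\dots,k\}$ have $\mathbb P(X=j)\propto\rho_jt_{j+1}$. Distribution $i\in\{0,\dots,k\}$ has posterior and label frequency

$$\eta_i(j)=\frac{t_it_{i+1}}{t_{j+1}}\le\frac{t_0t_1}{t_{k+1}}=1,\qquad c_i=\frac{t_kt_{k+1}}{t_it_{i+1}}\le1 .$$

The product $c_i\eta_i(j)$ does not depend on $i$, so all the distributions share $Q$. In each of them, $\mathbb P(X=j\mid Y=1)=\rho_j/Z$. Under distribution $i$, the fair classifier $\mathbb 1\{X=i\}$ has precision $t_i$ and recall at least $t_i/2$. Hence $F^*\ge t_i/2$.

Fix any $g$, and let $R_j=\mathbb E[g\,\mathbb 1\{X=j\}\mid Y=1]\le\rho_j$. Its score under distribution $i$ is

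$$F^{(i)}(g)=\sum_jT_{ij},\qquad T_{ij}=\frac{2R_j}{1+\sum_{l}R_l/\eta_i(l)} .$$

For $j<i$ we have $\eta_i(j)\le t_{i+1}$, so those terms sum to at most $2t_{i+1}$. For $j>i$ we have $T_{ij}\le2\rho_j\le2t_{i+1}$. Thus

$$F^{(i)}(g)\le T_{ii}+2(k+1)t_{i+1},\qquad T_{ii}\le2\min\{R_i,t_i\}.\tag{4}$$

In particular $F^*\le2(k+2)t$, which is at most $\varepsilon$ for small $t$.

Call $g$ *good for $i$* if $F^{(i)}(g)>2(k+2)t_{i+1}$. By (4), this forces $R_i>t_{i+1}$. Then, for every $j>i$,

$$T_{jj}\le\frac{2R_j\,\eta_j(i)}{R_i}\le\frac{2t_j^2\,t_{j+1}}{t_{i+1}^2}\le2t_{j+1},$$

so $g$ is not good for $j$. Each classifier is therefore good for at most one index. For all other $i$,

$$F^{(i)}(g)\le2(k+2)t_i^\gamma\le2(k+2)(2F^*)^\gamma\le8(k+2)(F^*)^\gamma.\qquad∎$$

## Appendix B. Proofs of Theorem 3 and Corollary 1

We use the following *mixing property* [7]. Let $g=\omega A+(1-\omega)B$ for two classifiers with positive recall. Since $q$ and $r$ are linear, the point $(1/p,1/r)$ of $g$ is the convex combination of the points of $A$ and $B$ with weight $\lambda=\omega r(A)/r(g)$ on $A$. Every $\lambda\in[0,1]$ occurs.

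**(a) implies (b).** The case $d_1\le\psi(b)$ is settled as in Theorem 1, where only the monotonicity of $\psi$ was used. Otherwise, let $M\in\mathcal H$ be the mixture with $\lambda=\psi(b)/d_1$. Then $D_1(M)=b+\psi(b)$, so $D_1(G)\le D_1(M)$ and $u_G\le u_M$. Consequently,

$$D_\sigma(G)\le D_\sigma(M)=a+(1-\lambda)d_2 .$$

Using $\psi(b)=\lambda d_1$, the Cauchy–Schwarz inequality and Lemma 2,

$$\sqrt{(2b-1)\psi(b)}+\sqrt{(1-\lambda)d_2}\le\sqrt{(2b-1)d_1+d_2}\le\sqrt{2(b-1)(a-b)} .$$

Comparison with (3) gives $(1-\lambda)d_2\le\psi(a)$.

**(b) implies (c).** The family $\mathcal H_0$ is convex.

**(c) implies (a).** Suppose (3) fails at $(a,b)$. Then $T=2(b-1)(a-b)$ is positive, and some $\theta\in(0,1)$ satisfies

$$(2b-1)\psi(b)<\theta^2T,\qquad\psi(a)<(1-\theta)^2T .$$

Set

$$d_1=\frac{\theta T}{2b-1},\qquad d_2=(1-\theta)T,\qquad \sigma=1+\frac{d_1+d_2}{b-1}.$$

Then $\psi(b)<\theta d_1$, $\psi(a)<(1-\theta)d_2$ and $(2b-1)d_1+d_2=T$.

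Put $\pi_1=1/(2b-1)$ and $\rho=1/(2b+2d_1-1)$. Let $S$ be an independent fair coin, and let $X\in\{0,1\}$ have $\mathbb P(X=1)=\pi_1\rho$. The first distribution has label frequency $1/\sigma$ and posterior

$$\eta(1)=1,\qquad\eta(0)=\frac{\pi_1(1-\rho)}{1-\pi_1\rho}\in(0,1).$$

The second has label frequency 1 and posterior $\eta/\sigma$. The two share $Q$.

Under the first distribution, $A=\mathbb 1\{X=1\}$ has $(p,r)=(1,\rho)$ and $B\equiv1$ has $(p,r)=(\pi_1,1)$. Under the second, precisions are divided by $\sigma$. By substitution and the mixing property, the mixture with weight $\lambda$ on $A$ has

$$1/F=b+\lambda d_1\ \text{ in the first},\qquad 1/F=a+(1-\lambda)d_2\ \text{ in the second}.$$

All these mixtures are fair. Every classifier is weakly dominated in precision and recall by one of them: use $A$ if its recall is at most $\rho$, and otherwise the mixture with the same recall. So the optimal scores are $1/b$ and $1/a$.

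Meeting (2) in the first distribution requires $\lambda<\theta$. Meeting it in the second requires $1-\lambda<1-\theta$. A rule returns the same classifier for both, so (c) fails. ∎

**Proof of Corollary 1.** Put $x=b-1$ and $y=a-1\ge x$. If $\psi(a)=y^2/4$, then also $\psi(b)=x^2/4$. The left side of (3) is then at least $(x+y)/2\ge\sqrt{2x(y-x)}$.

Otherwise $\psi(a)=y^\varphi/2$. Since $1/\varphi+1/\varphi^2=1$, the weighted AM–GM inequality gives, for $U,U'\ge0$,

$$U+U'\ge\Lambda\,U^{1/\varphi}(U')^{1/\varphi^2},\qquad\Lambda=\varphi^{1/\varphi+2/\varphi^2}>1.94 .\tag{5}$$

In particular $2x+1\ge2.8\,x^{1/\varphi}$. As $2+1/\varphi=\varphi+1=\varphi^2$, either branch of $\psi(b)$ yields $(2x+1)\psi(b)\ge0.7\,x^{\varphi^2}$. By (5) again, the square of the left side of (3) is at least

$$\Lambda^2\,2^{-1/\varphi}\,0.7^{1/\varphi^2}\,xy\ \ge\ 3.76\cdot0.65\cdot0.87\,xy\ \ge\ 2xy .$$

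This proves (3). The two score bounds follow from $a+\psi(a)\le\min\{(a+1)^2/4,\ \tfrac32a^\varphi\}$. The additive loss is at most $F^*(1-F^*)^2/(1+F^*)^2$, whose maximum is $0.0901\ldots$, at $F^*=\sqrt5-2$. ∎

## Appendix C. Proof of Theorem 4

We use the following theorem of Li, Long and Srinivasan [13]. Consider a class of $[0,1]$-valued functions of pseudo-dimension $d$, and let $\alpha,\nu,\delta\in(0,1)$. If $n\ge C'\alpha^{-2}\nu^{-1}(d\log(2/\nu)+\log(2/\delta))$ for an absolute constant $C'$, then with probability at least $1-\delta$ every member $h$ satisfies

$$|\hat{\mathbb E}h-\mathbb Eh|\le\alpha(\hat{\mathbb E}h+\mathbb Eh+\nu).\tag{6}$$

Take $\alpha=\varepsilon/200$ and $\nu=\tau\ell_{\min}$, and write $L_s=L\,\mathbb 1\{S=s\}$. Apply the theorem, with failure probability $\delta/4$ each time, to the four classes obtained by multiplying $\mathcal G\cup\{1\}$ by $1$, $L$, $L_0$ and $L_1$. Each has pseudo-dimension at most $V+1$. We work on the event that (6) holds for all four.

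Let $\theta=1-10\alpha\ge0.95$. By (6),

$$\max(\hat{\mathbb E}h,\mathbb Eh)\ge\nu/8\quad\Longrightarrow\quad\theta\le\hat{\mathbb E}h/\mathbb Eh\le1/\theta .\tag{7}$$

**Fairness.** Let $e_s=\mathbb EL_s\ge\nu$. By (7), $\theta e_s\le\hat{\mathbb E}L_s\le2e_s$. By (6), both $\mathbb EL_s$ and $\mathbb E[L_sg]$ are then estimated within $4\alpha e_s$. So each true positive rate is estimated within $8\alpha/\theta\le10\alpha$, and EOD within $20\alpha\le\varepsilon/2$. Every member of $\hat{\mathcal H}$ thus has $\mathrm{EOD}\le\Delta+\varepsilon$.

**Score.** Implication (7) applies to $L$. It also applies to $Lg$ and $g$ whenever $r(g)\ge\tau/2$ or $\hat r(g)\ge\tau/4$.

Any $g\in\mathcal G$ with $\mathrm{EOD}(g)\le\Delta$ and $F(g)>\tau$ has $r(g)\ge\tau/2$. Then $\hat r(g)\ge\theta^2\tau/2\ge\tau/4$, so $g\in\hat{\mathcal H}$. Hence $\sup_{\hat{\mathcal H}}F\ge F^*$.

Put $z=c/\theta^2$. On $\hat{\mathcal H}$, (7) gives $\hat w\le z$ and $\theta^2F_z\le\hat F_z\le\theta^{-2}F_z$. Also $\theta^2F\le F_z\le F$. Therefore

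$$\theta^4F\le\hat F_z\le\theta^{-2}F\quad\text{on }\hat{\mathcal H}.$$

The proof of Theorem 1 used only $u,v\ge\frac12$ and $\sigma\ge1$. It therefore applies to the empirical distribution with $z$ in place of $c$, and gives

$$F(G)\ge\theta^2\hat F_z(G)\ge\theta^2(\theta^4F^*)^\varphi\ge\theta^9(F^*)^\varphi\ge(1-\varepsilon)(F^*)^\varphi.\qquad∎$$

## Appendix D. Proofs for Section 5

**Proof of Proposition 1.** The Lee–Liu rule maximizes $pr=\pi r^2/q$. Every classifier has $pr\ge F^2$, so the output has $pr\ge(F^*)^2$. Since $p+r\le1+pr$, its score is at least $2pr/(1+pr)$, which gives the bound.

For the plug-in rule, $z\in[\underline c,c]$. Lemma 2 therefore holds with $z$ in place of $\underline c$, and the output plays the role of $B$. Hence

$$1/F=a+d_2\le a+2(b-1)(a-b)\le a+(a-1)^2/2=(a^2+1)/2 .$$

For sharpness, let $S$ be an independent fair coin and let $X\in\{0,1\}$ have $\mathbb P(X=1)=t^2$. Set $\eta(1)=t$ and $\eta(0)=e$, with $e$ slightly above $t^2/(1+t)$. Then $\pi$ is slightly above $t^2$. The classifier $A=\mathbb 1\{X=1\}$ has $(p,r)=(t,t^3/\pi)$, and $B\equiv1$ has $(p,r)=(\pi,1)$.

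As in Appendix B, only mixtures of $A$ and $B$ need be considered. The Lee–Liu rule minimizes $1/(pr)$, which is concave in the weight $\lambda$, being a product of an increasing and a decreasing affine function. The plug-in rule minimizes $t/p+1/r$, which is affine in $\lambda$. Because $\pi>t^2$, both strictly prefer $B$ to $A$, so both return $B$. As $e\downarrow t^2/(1+t)$, we get $F(B)\to2t^2/(1+t^2)$ and $F^*\to t$. ∎

**Proof of Proposition 2.** The inequality $F(g)\ge\kappa$ is equivalent to $\mathbb E[(2\eta-\kappa)g]\ge\kappa\pi$. The classifier $g=\eta$ gives equality, so every unconstrained maximizer has $F\ge\kappa$. For any $g$, the Cauchy–Schwarz inequality and $g^2\le g$ give

$$F(g)=\frac{2\,\mathbb E[\eta g]}{\pi+q}\le\frac{2\sqrt{\kappa\pi q}}{\pi+q}\le\sqrt\kappa .$$

Hence $\kappa\ge(F^*)^2$.

In the example of Proposition 1, $2e>\kappa$ is equivalent to $2et^3+e^2(1-t^2)>t^4$, which holds for $e>t^2/(1+t)$. The maximizer therefore accepts everyone, and letting $t\to0$ shows that the exponent 2 is sharp. For the oracle, take $\eta\equiv0.49$. It rejects everyone, while $g\equiv1$ scores $0.98/1.49>0.65$.

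For part 2, let $\mathbb P(S=0)=0.3$ with $\eta=1$ on group 0. On group 1, let $\eta$ have any law on $(0,1/20]$ with mean $1/21$. Then $\pi=1/3$ and $\kappa>0.9$, and the fair classifier $g\equiv1$ scores $1/2$. An EOP classifier with recall $r$ has $q\ge0.3r+20r/30\ge0.9r$. So

$$\mathbb E[(2\eta-\kappa)g]\le(2/3-0.81)\,r ,$$

which is negative for $r>0$. Since $g\equiv0$ is fair and has objective value 0, every maximizer has $r=0$. ∎

**Proof of Proposition 3.** Let $X$ be constant and $\mathbb P(S=1)=t^2$. In the first distribution everyone is positive, and both label frequencies are $t^3$. In the second, group 1 is unchanged, while group 0 has posterior $t^3$ and label frequency 1. Both have $f\equiv t^3$, so they share $Q$.

In the first distribution, $g\equiv1$ scores 1 and every classifier has $F\le2q$. In the second, $\pi\le t^2+t^3$, so $\mathbb 1\{S=1\}$ scores at least $2/(2+t)$, and every classifier with $q>0$ has $F\le2\pi/q\le4t^2/q$. The two scores of any classifier thus have product at most $8t^2$, and one of them is at most $3t$. ∎
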